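# Minimization with differential inequality and equality constraints: a short convergence proof by nested sets

Claude

*Autonomous unpublished manuscript*

**Keywords** Meshfree collocation, Inequality and equality constraints, Strong convergence, Nested convex sets, Complete Lyapunov function

**MSC2020** 90C34, 46C05; 37M22, 46N20

**Abstract**

Kernel collocation with equality and inequality constraints selects the function of least norm that satisfies the constraints at finitely many points. Giesl, Hafstein, Suhr and Wendland proved that these functions converge strongly to the solution of the continuous problem as the fill distances tend to zero. Their setting is a feasible problem with continuous data on a bounded Lipschitz domain in $\mathbb R^d$, and a bounded linear operator from $H^\sigma$ to $H^{\sigma-m}$ with $\sigma>d/2+m+1$. We give a short proof of this theorem in its full generality. All sufficiently fine discrete solutions are trapped, together with the exact solution, in a set whose diameter is small by the parallelogram law. No weak convergence, subsequences or kernel calculations are needed.

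## 1 Introduction

In meshfree collocation one imposes a linear equation at finitely many points and selects, in a reproducing kernel Hilbert space $H$, the admissible function of least norm, see [12]. The computation of Lyapunov functions calls for inequalities as well. For a linear operator $L$ and sets $\Gamma\subset\Omega\subset\mathbb R^d$, this leads to the problem

$$
\begin{cases}
\text{minimize} & \|u\|_H\\
\text{subject to} & Lu(x)=r(x),\quad x\in\Gamma,\\
& Lu(x)\le b(x),\quad x\in\Omega\setminus\Gamma.
\end{cases}\tag{1}
$$

Given finite sets $X_\Gamma^n\subset\Gamma$ and $X_\Omega^n\subset\Omega\setminus\Gamma$, its discretization is

$$
\begin{cases}
\text{minimize} & \|u\|_H\\
\text{subject to} & Lu(x)=r(x),\quad x\in X_\Gamma^n,\\
& Lu(x)\le b(x),\quad x\in X_\Omega^n.
\end{cases}\tag{2}
$$

Problems of type (2) were reduced to quadratic programs in [4]. Convergence was proved in [5] for inequality constraints alone, and a version for switched systems is given in [11]. The result that concerns us is due to Giesl, Hafstein, Suhr and Wendland [6, Theorem 2.5]. Under the assumptions listed in the abstract, the solutions $v_n$ of (2) converge in $H$ to the solution $v$ of (1).

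The collocation sets need not be nested, so the discrete problems cannot be compared with each other directly. The proof in [6] therefore extracts a weakly convergent subsequence and shows that its limit is feasible, using a second reproducing kernel. It then upgrades weak to strong convergence through lower semicontinuity and convergence of the norms, identifies the limit, and returns to the full sequence by a second extraction. The most economical version of this scheme known to us is that of Bacchetta, Ehring and Haasdonk [2, Proposition 4.1 and Theorem 4.3], for nonlinear equality constraints. It also needs both extractions and the passage from weak to strong convergence.

In this paper we use convexity to dispense with that scheme. We keep the constraints at *every* point, but relax them by the error that a discretization with fill distance $h$ can make. The resulting convex sets are nested, whatever the collocation points are. Cut off by a suitable ball, they shrink to a point and still contain $v_n$. Thus no limit has to be constructed from the $v_n$, and the distance from $v_n$ to $v$ is bounded by a diameter.

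The ingredients are classical. Proving convergence through the diameters of sets of approximate minimizers is the criterion of Furi and Vignoli [3]. Admitting slightly infeasible points goes back to Levitin and Polyak [9]; see [8] for convex problems. The parallelogram computation is the one in the textbook proofs of the projection theorem and of the intersection property of nested bounded closed convex sets in a Hilbert space. Comparing norms with a feasible function, and controlling residuals between collocation points by equicontinuity, are also steps in [6] and [2]. Our contribution is the choice of relaxed sets that reduces the whole theorem to these ingredients.

The paper is arranged as follows. Section 2 contains the theorem and its complete proof. Section 3 specializes it to complete Lyapunov functions, Section 4 gives two examples, and Section 5 concludes.

## 2 Minimization problem

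Throughout, $\Omega$ is a bounded Lipschitz domain in $\mathbb R^d$, and $\Gamma$ is an arbitrary subset, possibly $\emptyset$ or $\Omega$. We fix $m\in\mathbb N_0$, a real number $\sigma>d/2+m+1$, a bounded linear operator $L\colon H^\sigma(\Omega)\to H^{\sigma-m}(\Omega)$ and continuous functions $r,b\colon\Omega\to\mathbb R$. The space $H=H^\sigma(\Omega)$ carries any inner product whose norm $\|\cdot\|_H$ is equivalent to the Sobolev norm. This includes the kernel norms of [6].

We use three textbook facts.

- **Projection theorem** [10, Theorem 4.10]. A nonempty closed convex subset of a Hilbert space has exactly one element of least norm.
- **Cantor's intersection theorem.** In a complete metric space, a decreasing sequence of nonempty closed sets whose diameters tend to zero has a common point.
- **Sobolev embedding** [7, Sections 1.4.3 and 1.4.4]. If $0<\alpha\le1$ and $s>d/2+\alpha$, then $H^s(\Omega)$ embeds continuously into the space $C^{0,\alpha}(\overline\Omega)$ of $\alpha$-Hölder functions.

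The embedding with $s=\sigma-m$ and $\alpha=1$ provides a constant $c>0$ such that

$$
|Lu(x)|\le c\|u\|_H,\qquad |Lu(x)-Lu(y)|\le c\|u\|_H\|x-y\|_2 \tag{3}
$$

for all $u\in H$ and $x,y\in\Omega$. To treat both kinds of constraint at once, we write the constraint at $x$ as $R_x(u)\le0$, where

$$
R_x(u)=\begin{cases}|Lu(x)-r(x)|,&x\in\Gamma,\\ Lu(x)-b(x),&x\in\Omega\setminus\Gamma.\end{cases}
$$

Each $R_x\colon H\to\mathbb R$ is convex, and it is continuous by (3). Hence any family of conditions $R_x(u)\le t_x$ defines a closed convex subset of $H$.

### 2.1 Discretized version

**Proposition 2.1** *If some $V_0\in H$ satisfies the constraints of (1), then (1) and (2) have unique solutions $v$ and $v_n$, and*

$$
\|v_n\|_H\le\|v\|_H. \tag{4}
$$

PROOF: Both feasible sets are closed and convex and contain $V_0$, so the projection theorem applies. Inequality (4) holds because $v$ is feasible for (2). $\square$

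### 2.2 Convergence

Let $h_n$ be the larger of the two fill distances

$$
\sup_{x\in\Gamma}\ \min_{y\in X_\Gamma^n}\|x-y\|_2,\qquad
\sup_{x\in\Omega\setminus\Gamma}\ \min_{y\in X_\Omega^n}\|x-y\|_2,
$$

with the conventions $\sup\emptyset=0$ and $\min\emptyset=\infty$.

**Theorem 2.2** ([6, Theorem 2.5]) *Let $\Omega,\Gamma,L,H,r,b$ be as at the beginning of Section 2, and suppose that some $V_0\in H$ satisfies the constraints of (1). Let $X_\Gamma^n\subset\Gamma$ and $X_\Omega^n\subset\Omega\setminus\Gamma$ be finite sets with $h_n\to0$. Then (1) and (2) have unique solutions $v$ and $v_n$, and $\|v_n-v\|_H\to0$ as $n\to\infty$.*

PROOF: Existence and uniqueness were shown in Proposition 2.1.

**Step 1: Relaxed constraints.** For $h>0$ and $x\in\Omega$, define the tolerance

$$
\tau_h(x)=c\|v\|_H\,h+\sup_{y\in\Omega,\ \|x-y\|_2\le h}\big(|r(x)-r(y)|+|b(x)-b(y)|\big)\in[0,\infty]
$$

and the closed convex set

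$$
K_h=\{u\in H: R_x(u)\le\tau_h(x)\text{ for all }x\in\Omega\}.
$$

As $h\downarrow0$, continuity of $r$ and $b$ gives $\tau_h(x)\downarrow0$ for each $x$. Hence the sets $K_h$ decrease, and their intersection is the feasible set of (1).

If $h_n\le h$, then $v_n\in K_h$. Indeed, for $x\in\Omega$ there is a collocation point $y$ with $\|x-y\|_2\le h$ in the same part, $\Gamma$ or $\Omega\setminus\Gamma$, as $x$. Since $R_y(v_n)\le0$, the triangle inequality, (3) and (4) give

$$
R_x(v_n)\le|Lv_n(x)-Lv_n(y)|+|r(x)-r(y)|+|b(x)-b(y)|\le\tau_h(x).
$$

**Step 2: Shrinking sets.** Let $\rho_h$ be the least norm in $K_h$, which is attained by the projection theorem. Since $v\in K_h$, the numbers $\rho_h$ increase to a limit $\rho\le\|v\|_H$ as $h\downarrow0$. The sets

$$
A_h=\{u\in K_h:\|u\|_H\le\rho\}
$$

are therefore nonempty and closed, and they decrease as $h\downarrow0$. The midpoint of $u,w\in A_h$ lies in $K_h$, so the parallelogram law yields

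$$
\|u-w\|_H^2=2\|u\|_H^2+2\|w\|_H^2-4\Big\|\frac{u+w}{2}\Big\|_H^2\le4(\rho^2-\rho_h^2). \tag{5}
$$

Thus $\operatorname{diam}A_h\to0$, and by Cantor's theorem the $A_h$ have a common point. This point is feasible for (1) and has norm at most $\rho$, so $\|v\|_H\le\rho$.

By (4) and Step 1, both $v$ and $v_n$ now belong to $A_h$ whenever $h_n\le h$. Hence $\|v_n-v\|_H\le\operatorname{diam}A_h$ for all large $n$, and $h>0$ was arbitrary. $\square$

**Remark 2.3** The proof shows that $\rho=\|v\|_H$, so (5) gives the estimate

$$
\|v_n-v\|_H^2\le4\big(\|v\|_H^2-\rho_h^2\big)\qquad\text{whenever }h_n\le h. \tag{6}
$$

The right-hand side does not depend on the collocation points and tends to zero with $h$.

**Remark 2.4** Two hypotheses of [6] can be weakened at no cost. First, the collocation points are required there to be regular, that is, $u\mapsto Lu(x)$ must be a nonzero functional at each of them. We have not used this. Second, $\sigma>d/2+m$ suffices. Choose $\alpha\in(0,1]$ with $\alpha<\sigma-m-d/2$, replace $\|x-y\|_2$ by $\|x-y\|_2^\alpha$ in (3), and replace $c\|v\|_Hh$ by $c\|v\|_Hh^\alpha$ in $\tau_h$. The rest of the proof is unchanged.

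## 3 Complete Lyapunov functions

Consider $\dot x=f(x)$ with $f\in C^k(\mathbb R^d,\mathbb R^d)$ for an integer $k>d/2+2$. By the product rule, the orbital derivative $Lu=\nabla u\cdot f$ is a bounded operator from $H^k(\Omega)$ to $H^{k-1}(\Omega)$. Following [6, Section 3], take $\sigma=k$, $m=1$, $r\equiv-1$ and $b\equiv0$.

Assume that the constraints of (1) can be satisfied. For compact $\Gamma$ outside the chain-recurrent set, this is the subject of [6, Theorem 3.2]. Theorem 2.2 then shows that, as $h_n\to0$, the discrete solutions converge to a function that does not increase along trajectories in $\Omega$. Such a function is called a complete Lyapunov function candidate.

The data are constant, so the tolerance is simply $\tau_h=c\|v\|_Hh$. For $h_n\le h$, Step 1 reads

$$
|\nabla v_n\cdot f+1|\le c\|v\|_Hh\ \text{ on }\Gamma,\qquad
\nabla v_n\cdot f\le c\|v\|_Hh\ \text{ on }\Omega\setminus\Gamma.
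$$

## 4 Examples

**Example 4.1** Let $Lu$ be the constant function with value $\int_\Omega u\,dx$. This operator is admissible and every point is regular, but all the functionals $u\mapsto Lu(x)$ coincide. Regularity thus does not imply their linear independence for a general bounded $L$, although the proof in [6] invokes that implication to solve the discrete problems. The theorem is not affected, since Proposition 2.1 needs no independence.

**Example 4.2** In the setting of Theorem 2.2, let $\Gamma=\emptyset$, $r\equiv0$ and $b\equiv-1$. For the orbital derivative, this asks for a uniformly decreasing function. Suppose that $\tau=c\|v\|_Hh<1$. For every $u\in K_h$, the function $u/(1-\tau)$ is feasible for (1). Hence $\rho_h\ge(1-\tau)\|v\|_H$, and (6) with $h=h_n$ gives

$$
\|v_n-v\|_H\le\big(8c\,\|v\|_H^3\,h_n\big)^{1/2}\qquad\text{as soon as }c\|v\|_Hh_n<1.
$$

Using strict feasibility in this way is standard. For related results in which kernel constraints are tightened instead of relaxed, see [1].

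## 5 Conclusions

The convergence theorem of [6] follows from one estimate between collocation points, one application of the parallelogram law and Cantor's theorem. The same argument bounds the error by the gap between the squared optimal values of the exact and the relaxed problem. It relies on convexity of the constraints, so it does not replace the compactness argument of [2] for nonlinear equations.
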